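# Local quadratic convergence of a level set based shape Newton method without loss of derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moving a boundary along its normal costs one derivative, which obstructs the convergence analysis of shape Newton methods. It is shown that the loss disappears if the velocity in the level set equation is kept constant along the current normals throughout the step. The step then amounts to one eikonal solve. For smooth data and a smooth nondegenerate stationary shape, the resulting Newton method converges locally Q-quadratically in $C^{l,\alpha}$, $l\ge2$, in every dimension. This covers weighted perimeter functionals. With a Hessian term dropped that vanishes at the solution, it also covers a class of functionals constrained by a Dirichlet problem without perimeter regularization. For planar active contours with a coercive Hessian, local quadratic convergence holds in $W^{1,\infty}$, so that corners are admitted. In the same setting a grid version reaches the accuracy $O(h^2)$ in $O(\log\log(1/h))$ steps from a mesh independent neighborhood.

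**Keywords:** active contours, eikonal equation, level set method, loss of derivatives, mesh independence, Newton method, shape optimization.

## 1. Introduction

This paper is concerned with the speed of level set based Newton methods for the problem

$$\text{minimize } J(\Omega)=\int_\Gamma g\,dS+\int_\Omega\Psi(x,w)\,dx,\qquad -\Delta w=f\text{ in }\Omega,\quad w=0\text{ on }\Gamma, \tag{1}$$

where $\Omega\subset\mathbf R^m$, $m\ge2$, is bounded and open and $\Gamma=\partial\Omega$. The choice $g=0$, $\Psi=\lambda-fw/2$ gives a free boundary problem of Bernoulli type. The choice $\Psi=\nu g$ gives the *geodesic active contour* functional of image segmentation,

$$J(\Omega)=\int_\Gamma g\,dS+\nu\int_\Omega g\,dx. \tag{2}$$

A shape Newton method solves a linear equation on $\Gamma$ for a normal velocity $F$ and then moves $\Gamma$. Building on Hintermüller and Ring (2003), Hintermüller (2005) placed this method in a descent framework where the motion is given by the level set equation of Osher and Sethian (1988),

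$$\phi_t+F_{\rm ext}|\nabla\phi|=0,\qquad \nabla F_{\rm ext}\cdot n=0,\qquad F_{\rm ext}|_\Gamma=F. \tag{3}$$

Here $n$ is an extension of the unit normal. Two points remain open in that paper. Its convergence theorem assumes bounds which depend on the iterates staying regular. Moreover, superlinear convergence is observed for (2) but not proved. The observation concerns both the signed distance functions, measured in $W^{1,\infty}$, and the area of the symmetric difference.

Both points meet the same obstacle. If $\Gamma$ and $F$ are of class $C^l$, then the surface $\{y+F(y)n(y):y\in\Gamma\}$ is in general only of class $C^{l-1}$. The update does not preserve the spaces in which one would like to apply the Newton–Kantorovich theory.

One can avoid the obstacle by fixing a parametrization, as in Harbrecht (2008), but level set methods are meant to do without one. One can also insert smoothing operators as in the Nash–Moser scheme; see Hamilton (1982). The Riemannian theories of Ring and Wirth (2012) and Schulz (2014) give fast convergence under hypotheses on the manifold and the Hessian. Schulz, for instance, assumes completeness and a Lipschitz condition along geodesics. Sturm (2016) proves superlinear convergence, under suitable conditions, after discretizing the velocities by approximate normal functions. Schmidt and Schulz (2023) work with deformations of the whole domain and a pseudoinverse of the Hessian. We know of no earlier proof of Q-quadratic convergence in a fixed function space for a level set shape Newton method with hypotheses on the data and the solution only.

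Our approach is to read (3) in a particular way. We take $n=\nabla\phi(\cdot,t)$ at *every* time $t$ of the step, while the values of $F$ stay attached to the *old* boundary. Then (3) has an explicit solution, which at $t=1$ satisfies

$$|\nabla\phi|=1,\qquad \phi=-F\ \text{ on }\Gamma .$$

We call this the *eikonal update*. Let $b$ be the signed distance function of the optimal shape. If $F=-b|_\Gamma$, the update leads from every Lipschitz-close $\Gamma$ exactly to the optimal shape, and this ideal velocity is as regular as $\Gamma$. Our central estimate, Theorem 3.1, bounds the new error by the deviation of $F$ from the ideal velocity *in the same norm*.

For smooth data and a smooth stationary shape we obtain the following results.

- If the Hessian at the solution is injective, Newton's method for (1) converges locally Q-quadratically in $C^{l,\alpha}$ for every $l\ge2$ and $m\ge2$ (Theorem 4.1). We require either $g>0$, or $g=0$ and $\Psi(\cdot,0)\ne0$ on the optimal boundary. In the second case one Hessian term, which vanishes at the solution, is dropped.
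- For (2) in the plane, with $g>0$ and a coercive Hessian, the convergence is locally Q-quadratic in $W^{1,\infty}$. No curvature bound on the initial contour is needed, and the full step passes the Armijo test (Theorem 5.1).
- In the same planar setting, a grid version needs $1+\log_2\log_2(1/h)$ steps to reach the accuracy $O(h^2)$, from a neighborhood that does not depend on $h$ (Theorem 6.1).

We also show that, among smooth planar rules which move a point according to $F$ and its first derivative, essentially only the eikonal update preserves regularity (Proposition 3.2).

The ingredients of the update are classical. They are the Hopf–Lax formula, see Lions (1982), and Huygens' construction of wave fronts, see Arnold (1989). Extensions that preserve the distance property appear in Adalsteinsson and Sethian (1999) and Gomes and Faugeras (2000), where the velocity is taken from the moving front. Kraft (2016) uses a Hopf–Lax formula in shape optimization for a velocity field that is frozen in time.

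All our convergence results are local. They do not cover the implementation tested in Hintermüller (2005), which uses explicit Euler steps bounded by a multiple of the CFL step and a truncated Hessian.

Section 2 fixes the setting, and Section 3 analyzes the update. Newton's method in Hölder spaces is treated in Section 4, contours with corners in Section 5, and the discretization in Section 6.

## 2. Basics in shape sensitivity and geometry

### 2.1. Shape sensitivity

The following formulas are standard; see Sokołowski and Zolésio (1992) or Delfour and Zolésio (2001). Let $\Gamma$ be of class $C^{2,\alpha}$, $0<\alpha<1$, with outward normal $n$, and let $A=\nabla_\Gamma n$ and $H=\operatorname{tr}A$. The adjoint state solves $-\Delta p=\Psi_w(x,w)$ in $\Omega$, $p=0$ on $\Gamma$. The shape gradient of (1) is

$$j=\partial_ng+gH+\Psi(\cdot,0)+\partial_nw\,\partial_np. \tag{4}$$

For a normal velocity $F$, the shape derivatives $w'$ and $p'$ solve

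$$\Delta w'=0,\quad -\Delta p'=\Psi_{ww}(x,w)w'\ \text{ in }\Omega,\qquad w'=-F\partial_nw,\quad p'=-F\partial_np\ \text{ on }\Gamma .$$

The rate of change of $j$ along the normal trajectories is

$$\begin{aligned}j'F={}&-\operatorname{div}_\Gamma(g\nabla_\Gamma F)+\big(\partial_{nn}g+H\partial_ng-g|A|^2+\partial_n\Psi(\cdot,0)\big)F\\&+\partial_np\,(\partial_nw'+F\partial_{nn}w)+\partial_nw\,(\partial_np'+F\partial_{nn}p),\end{aligned} \tag{5}$$

where $\partial_{nn}g=n\cdot D^2g\,n$. The symmetric shape Hessian is the operator $j'+Hj$.

**Assumption 2.1** *The functions $f$, $g$, $\Psi$ are of class $C^\infty$. The set $\Omega_*$ is bounded and open with $C^\infty$ boundary $\Gamma_*$. On $\Gamma_*$ we have $j=0$, and $j'$ is injective on $C^{2,\alpha}(\Gamma_*)$. One of the following cases holds, and it determines the Newton operator $L_\Gamma$:*

*(A) $g>0$, and $L_\Gamma=j'+Hj$;*

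*(B) $g\equiv0$, $\Psi(\cdot,0)$ has no zero on $\Gamma_*$, and $L_\Gamma=j'$.*

In case (B) the Newton equation has order one, and $Hj$ is omitted because it contains second derivatives of $\Gamma$. In both cases $L_{\Gamma_*}$ is the shape Hessian.

### 2.2. Shapes near the solution

The objects introduced now are used in the analysis only, not in the algorithms. Let $b$ be the signed distance function of $\Omega_*$, negative inside, and let $n_*$ be the normal of $\Gamma_*$. Put $U_r=\{|b|<r\}$. Fix $\rho>0$ such that $(z,r)\mapsto z+rn_*(z)$ is a diffeomorphism of $\Gamma_*\times[-4\rho,4\rho]$ onto $\overline{U_{4\rho}}$. On this set the projection $P(x)=x-b(x)\nabla b(x)$ is smooth, and

$$|\nabla b|=1,\qquad D^2b\,\nabla b=0,\qquad DP\,\nabla b=0. \tag{6}$$

For a Lipschitz function $u:\Gamma_*\to(-\rho,\rho)$ let

$$\Omega_u=\{b\le-\rho\}\cup\{x\in U_\rho: b(x)<u(Px)\},\qquad \Gamma_u=\partial\Omega_u .$$

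We identify functions on $\Gamma_u$ with functions on $\Gamma_*$ by means of $y(z)=z+u(z)n_*(z)$. Thus $b|_{\Gamma_u}=u$.

The norms of $W^{1,\infty}(\Gamma_*)$ and $C^{l,\alpha}(\Gamma_*)$ are written $\|\cdot\|_{1,\infty}$ and $\|\cdot\|_{l,\alpha}$. Unless stated otherwise, the positive constants $c$, $C$, $\delta$ depend only on $\Omega_*$, $\rho$, the data, $l$ and $\alpha$.

**Lemma 2.1** *Let $\psi$ be Lipschitz on $\mathbf R^m$, with $|\psi|<\rho$ everywhere and $|\nabla\psi|\le1/2$ a.e. in $U_\rho$. Then $\{b+\psi<0\}=\Omega_v$ and $\{b+\psi=0\}=\Gamma_v$, where*

$$\|v\|_\infty\le\|\psi\|_{L^\infty(U_\rho)},\qquad \|\nabla v\|_\infty\le C\|\nabla\psi\|_{L^\infty(U_\rho)} .$$

*Proof.* Outside $U_\rho$ the function $b+\psi$ has the sign of $b$. For fixed $z$, the function $r\mapsto r+\psi(z+rn_*(z))$ increases on $(-\rho,\rho)$ with slope at least $1/2$ and changes sign. Call its zero $v(z)$. The first bound is immediate. The second follows from

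$$|v(z)-v(z')|\le2\sup_{|r|<\rho}\big|\psi(z+rn_*(z))-\psi(z'+rn_*(z'))\big|. \tag{7}$$

■

## 3. The eikonal update

**Definition 3.1** *Let $\Omega$ be bounded and open with boundary $\Gamma$. Let $F:\Gamma\to\mathbf R$ have Lipschitz constant less than one with respect to the Euclidean distance. Set*

$$\Phi[\Gamma,F](x)=\begin{cases}\ \ \,\min_{y\in\Gamma}\big(|x-y|-F(y)\big),&x\notin\Omega,\\ -\min_{y\in\Gamma}\big(|x-y|+F(y)\big),&x\in\overline\Omega.\end{cases} \tag{8}$$

*The* eikonal update *of $\Omega$ by $F$ is $\Omega^+=\{\Phi[\Gamma,F]<0\}$.*

Both lines of (8) equal $-F$ on $\Gamma$, so $\Phi$ is Lipschitz. Geometrically, a ball of radius $|F(y)|$ around $y$ is added where $F>0$ and removed where $F<0$. We first relate this construction to (3).

**Proposition 3.1** *Let $\phi(\cdot,t)=\Phi[\Gamma,tF]$ for $0\le t\le1$. Then $\phi(\cdot,0)$ is the signed distance function of $\Omega$. Let $(x,t)$, with $x\notin\Gamma$ and $0<t<1$, be a point of differentiability of $\phi$. Let $y$ be a corresponding minimizer in (8), and put $F_{\rm ext}(x,t)=F(y)$. Then*

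$$|\nabla\phi|=1,\qquad \phi_t+F_{\rm ext}|\nabla\phi|=0\qquad\text{at }(x,t).$$

*The segment from $y$ to $x$ is parallel to $\nabla\phi(x,t)$, and $y$ is a minimizer for each of its points. In this sense $F_{\rm ext}$ is constant along the current normals and equals $F$ on $\Gamma$.*

*Proof.* The first claim is clear. Let $x\notin\overline\Omega$; the other case is symmetric. The function $(x',t')\mapsto|x'-y|-t'F(y)$ touches $\phi$ from above at $(x,t)$. Hence $\nabla\phi=(x-y)/|x-y|$ and $\phi_t=-F(y)$.

The segment meets $\Gamma$ only in $y$, since another intersection point would give a smaller value in (8). For $x'$ on the segment we therefore have $\phi(x',t)\ge\phi(x,t)-|x-x'|=|x'-y|-tF(y)$. ■

### 3.1. Stability without loss of derivatives

On $\Gamma_u$ the ideal velocity is $-u$. We denote the deviation from it by $e=F+u$.

**Theorem 3.1** *Let $\Omega_*$ be bounded with $C^\infty$ boundary. There are $\delta$ and $C$ such that the following holds whenever $\|u\|_{1,\infty},\|e\|_{1,\infty}\le\delta$. The function $\Phi=\Phi[\Gamma_u,e-u]$ is well defined, and:*

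*(a) $|\Phi-b|\le\|e\|_\infty$ in $\mathbf R^m$, and $|\nabla\Phi-\nabla b|\le C\|\nabla e\|_\infty$ a.e. in $U_{2\rho}$.*

*(b) $\Omega^+=\Omega_v$, where $\|v\|_\infty\le\|e\|_\infty$ and $\|v\|_{1,\infty}\le C\|e\|_{1,\infty}$. If $m=2$, then also $\|v\|_{H^1}\le C\|e\|_{H^1}$.*

*(c) If $l\ge2$ and $\|u\|_{l,\alpha},\|e\|_{l,\alpha}\le\delta$, then $\|v\|_{l,\alpha}\le C\|e\|_{l,\alpha}$.*

*Proof.* Since $P$ is Lipschitz, the Euclidean Lipschitz constant of $F=e-u$ on $\Gamma=\Gamma_u$ is at most $C\delta<1$.

(a) It suffices to consider $x\notin\Omega_u$, because the other case follows by changing signs. For every $y\in\Gamma$,

$$|x-y|-F(y)=|x-y|+b(y)-e(Py)\ge b(x)-\|e\|_\infty .$$

Let $z$ be a point of $\Gamma_*$ nearest to $x$, and let $y_0=z+u(z)n_*(z)$. Then $|x-y_0|=b(x)-u(z)$, and so

$$\Phi(x)\le|x-y_0|-F(y_0)=b(x)-e(z). \tag{9}$$

This proves the first estimate.

Now let $x\in U_{2\rho}\setminus\overline{\Omega_u}$, and let $y$ be a minimizer in (8). Put $r=|x-y|$ and $q=(x-y)/r$. By (9) we have $r\le2\rho+3\delta$, so the segment from $y$ to $x$ lies in $U_{4\rho}$. Define

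$$\omega(s)=|q-\nabla b(y+sq)|,\qquad 0\le s\le r .$$

By (6), the derivative of $q-\nabla b(y+sq)$ with respect to $s$ is $-D^2b\,(q-\nabla b)$. Gronwall's lemma gives $c\,\omega(r)\le\omega(s)\le C\omega(r)$. Consequently

$$r+b(y)-b(x)=\int_0^r(1-q\cdot\nabla b)\,ds=\frac12\int_0^r\omega^2\,ds\ge c\,r\,\omega(r)^2 . \tag{10}$$

By (9), the left hand side is at most $e(Py)-e(z)$.

The curve $s\mapsto P(y+sq)$ joins $Py$ to $z$ within $\Gamma_*$. By (6) its velocity is $DP\,(q-\nabla b)$, so its length is at most $Cr\omega(r)$. Let

$$\mu(z)=\sup_{z'\ne z}\frac{|e(z')-e(z)|}{d(z,z')}\le\|\nabla e\|_\infty ,$$

where $d$ is the geodesic distance and $z'$ runs through the component of $z$. Then (10) yields $c\,r\,\omega(r)^2\le C\mu(z)\,r\,\omega(r)$. Hence

$$|q-\nabla b(x)|+|q-\nabla b(y)|\le C\mu(Px). \tag{11}$$

Since $\nabla\Phi(x)=q$ at points of differentiability, (a) follows.

(b) Apply Lemma 2.1 to $\psi=\Phi-b$. For $m=2$, we use that $|\nabla\psi|\le C\mu\circ P$ a.e., by (11). By Fubini's theorem and continuity, the right hand side of (7) is then at most $C$ times the integral of $\mu$ over the arc from $z$ to $z'$. Thus $|v'|\le C\mu$ a.e. The function $\mu$ is bounded by a multiple of the Hardy–Littlewood maximal function of $e'$. Therefore $\|v'\|_{L^2}\le C\|e'\|_{L^2}$. Also $\|v\|_\infty\le\|e\|_\infty\le C\|e\|_{H^1}$.

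(c) We parametrize the envelope of the balls. Define on $\Gamma_*$

$$q=-\nabla_\Gamma F+\sqrt{1-|\nabla_\Gamma F|^2}\;n,\qquad X=y+Fq . \tag{12}$$

Both are smooth functions of $(z,u,\nabla u,e,\nabla e)$. If $e$ and $\nabla e$ vanish at $z$, then $F=-b$ and $\nabla_\Gamma F=-\nabla_\Gamma b$ at $y(z)$. In that case $q=\nabla b(y)=n_*(z)$ and $X=z$.

It follows that $X-{\rm id}$ and $q-n_*$ are linear combinations of $e$ and the components of $\nabla e$, with coefficients that are smooth in $(z,u,\nabla u,e,\nabla e)$. As $C^{l-1,\alpha}$ is an algebra,

$$\|X-{\rm id}\|_{l-1,\alpha}+\|q-n_*\|_{l-1,\alpha}\le C\|e\|_{l,\alpha}.$$

Because $l-1\ge1$, the map $Z=P\circ X$ is a diffeomorphism of $\Gamma_*$ whose inverse is bounded in $C^{l-1,\alpha}$. Put $\tilde v=b\circ X\circ Z^{-1}$ and $Q=q\circ Z^{-1}$. Then $X(\Gamma_*)=\Gamma_{\tilde v}$ and $Q-n_*=(q-n_*\circ Z)\circ Z^{-1}$. Therefore

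$$\|\tilde v\|_{l-1,\alpha}+\|Q-n_*\|_{l-1,\alpha}\le C\|e\|_{l,\alpha}. \tag{13}$$

We now recover the missing derivative. For every tangent vector $\xi$ of $\Gamma$, the identity $|q|=1$ gives

$$q\cdot dX(\xi)=q\cdot\xi+\nabla_\Gamma F\cdot\xi+F\,q\cdot dq(\xi)=0 .$$

So $Q$ is the unit normal of $\Gamma_{\tilde v}$. The tangent vectors of this graph are $(I+\tilde vD^2b(z))\xi+(\nabla\tilde v\cdot\xi)n_*$, with $\xi$ tangent to $\Gamma_*$. Hence

$$\nabla\tilde v=-\,\frac{(I+\tilde v\,D^2b(z))\big(Q-(Q\cdot n_*)n_*\big)}{Q\cdot n_*}.$$

Together with (13) this gives $\|\tilde v\|_{l,\alpha}\le C\|e\|_{l,\alpha}$.

It remains to show that $\tilde v=v$. Let $\Phi(x)=0$. If $x\in\Gamma$, then $F(x)=0$, and $x$ lies in the image of $X$. Otherwise let $y$ be a minimizer in (8). Then $x=y+F(y)q_0$ with a unit vector $q_0$. The first order condition at $y$ says that the tangential part of $q_0$ is $-\nabla_\Gamma F(y)$. By (11) and its counterpart inside $\Omega_u$, the vector $q_0$ is close to $\nabla b(y)$, so $q_0\cdot n>0$. Thus $q_0$ is the vector in (12). We conclude that $\Gamma_v\subset\Gamma_{\tilde v}$. Both sets are graphs over $\Gamma_*$, so they coincide. ■

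The gain in (c) comes from the normal being as regular as the parametrization. The same mechanism makes the distance function of a $C^l$ hypersurface a $C^l$ function near it; see Foote (1984).

For $F=0$, the function $\Phi$ is the signed distance function $b_u$ of $\Omega_u$. Part (a) and Lemma 2.1 then show, for small $\|u\|_{1,\infty}$, that

$$c\|u\|_{1,\infty}\le\|b_u-b\|_{W^{1,\infty}(U_\rho)}\le C\|u\|_{1,\infty}. \tag{14}$$

### 3.2. Uniqueness of the update

Let $m=2$. We orient curves with $\Omega$ on the left, and write $s$ for arclength, $\tau$ for the unit tangent and $\kappa=H$. Then $\tau_s=-\kappa n$ and $n_s=\kappa\tau$. Consider rules of the form

$$X=y+c_1(F,F_s)\,\tau+c_2(F,F_s)\,n. \tag{15}$$

Here $\mathbf c=(c_1,c_2)$ is a smooth function of $(F,\xi)$ near the origin, with $\mathbf c(0,0)=0$ and $\partial_Fc_2(0,0)=1$. The next result is in the spirit of the classical theory of contact transformations.

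**Proposition 3.2** *Let $l\ge2$. Suppose that (15) maps $\Gamma_u$ to a curve of class $C^l$ for all sufficiently small $u,F\in C^{l,\alpha}$. Then, near the origin and with $\varrho(F)=c_2(F,0)$,*

$$c_1=-\varrho\varrho'\xi,\qquad c_2=\varrho\sqrt{1-(\varrho'\xi)^2}.$$

*That is, (15) is the eikonal update (12) for the velocity $\varrho(F)$.*

*Proof.* In the frame $(\tau,n)$,

$$X_s=(1,0)+F_s\,\partial_F\mathbf c+F_{ss}\,\partial_\xi\mathbf c+\kappa\,(c_2,-c_1).$$

For small data, the angle of this vector is a smooth function of $(F,F_s,F_{ss},\kappa)$. Its derivative with respect to $\kappa$ is $-\mathbf c\cdot X_s/|X_s|^2$. By hypothesis the angle is a $C^{l-1}$ function of $s$.

Choose a small $u\in C^{l,\alpha}$ such that $\kappa$ is not of class $C^{l-1}$ on any neighborhood of some point $y_0$. Let $F$ be a small smooth function of $s$ with arbitrarily prescribed small values of $F$, $F_s$, $F_{ss}$ at $y_0$. If $\mathbf c\cdot X_s\neq0$ at $y_0$, the implicit function theorem gives $\kappa\in C^{l-1}$ near $y_0$, a contradiction. Hence

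$$c_1+\tfrac12\,\xi\,\partial_F|\mathbf c|^2+\tfrac12\,F_{ss}\,\partial_\xi|\mathbf c|^2=0$$

for all small $(F,\xi,F_{ss})$. So $|\mathbf c|^2$ does not depend on $\xi$, and $c_1=-\frac12\xi\,\partial_F|\mathbf c|^2$. Setting $\xi=0$ gives $|\mathbf c|^2=\varrho^2$. The sign of $c_2$ is fixed by continuity. ■

In particular the usual rule $y+Fn$ loses a derivative. This rule is the result of one explicit Euler step for (3) starting from a signed distance function.

## 4. The shape Newton method

**Algorithm 4.1**

*(i) Choose $\Omega_0$ and set $k:=0$.*

*(ii) On $\Gamma_k=\partial\Omega_k$ solve $L_{\Gamma_k}F_k=-j$.*

*(iii) Set $\Omega_{k+1}=\{\Phi[\Gamma_k,F_k]<0\}$ and $k:=k+1$. Return to (ii).*

By Theorem 3.1, step (iii) loses no derivative. We must check that step (ii) loses none either. In case (B) this depends on a cancellation, since $\partial_nw'$ and $F\partial_{nn}w$ in (5) are each one derivative too rough. We expose it by extending the normal harmonically, a device familiar from free boundary fluid dynamics; see Shatah and Zeng (2008).

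Let $l\ge2$ and $\mathcal X=C^{l,\alpha}(\Gamma_*)$. Let $\mathcal Y=C^{l-2,\alpha}(\Gamma_*)$ in case (A) and $\mathcal Y=C^{l-1,\alpha}(\Gamma_*)$ in case (B). Write $j(u)$ and $L(u)$ for the gradient and the Newton operator of $\Gamma_u$, transferred to $\Gamma_*$.

**Lemma 4.1** *Under Assumption 2.1, the maps $u\mapsto j(u)\in\mathcal Y$ and $u\mapsto L(u)\in\mathcal L(\mathcal X,\mathcal Y)$ are smooth near $0\in\mathcal X$. Moreover $Dj(0)=L(0)$, and $L(0)$ is an isomorphism.*

*Proof.* The terms of (4) that contain $g$ are smooth functions of $(z,u,\nabla u,\nabla^2u)$. So are $H$ and the coefficients of the corresponding terms of (5). They depend smoothly on $u$ with values in $C^{l-2,\alpha}$, and they occur only in case (A). The functions $\Psi(\cdot,0)$ and $\partial_n\Psi(\cdot,0)$ depend smoothly on $u$ with values in $C^{l-1,\alpha}$. We show that the terms involving $w$ and $p$ also do.

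Fix a bounded linear extension operator $E:C^{l,\alpha}(\Gamma_*)\to C^{l,\alpha}(\overline{\Omega_*})$. Pull back functions on $\Omega_u$ by the diffeomorphism $T_u={\rm id}+E(un_*)$. The transformed gradient maps $C^{i,\alpha}$ to $C^{i-1,\alpha}$ for $1\le i\le l$ and depends smoothly on $u$.

By Schauder theory and the smoothness of operator inversion, the following two operators also depend smoothly on $u$:

- the solution operator $C^{l-2,\alpha}\to C^{l,\alpha}$ of the Poisson problem with zero boundary values;
- the harmonic extension $C^{l-1,\alpha}(\Gamma_*)\to C^{l-1,\alpha}(\overline{\Omega_*})$.

See Gilbarg and Trudinger (2001), Theorems 6.14, 6.19 and 8.34. In particular $w,p\in C^{l,\alpha}$ depend smoothly on $u$, and hence so does $j(u)$.

Let $N\in C^{l-1,\alpha}(\overline{\Omega_u})$ be the harmonic extension of $n$. The function $M=|N|^2$ satisfies

$$\Delta M=2|\nabla N|^2\in C^{l-2,\alpha},\qquad M=1\ \text{ on }\Gamma_u .$$

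So $M$ belongs to $C^{l,\alpha}$ and depends smoothly on $u$ in that space.

Let $\bar F=(EF)\circ T_u^{-1}$. For $v=w$ or $v=p$ define $\dot v=v'+\bar F\,N\cdot\nabla v$. Then $\dot v=0$ on $\Gamma_u$, and since $\Delta N=0$,

$$\Delta\dot v=\Delta v'+(\Delta\bar F)\,N\cdot\nabla v+2\nabla\bar F\cdot\nabla(N\cdot\nabla v)+\bar F\,\big(2\nabla N:D^2v+N\cdot\nabla\Delta v\big).$$

Here $\Delta v$ equals $-f$ or $-\Psi_w(x,w)$. Correspondingly, $\Delta v'$ equals $0$ or $-\Psi_{ww}(x,w)w'$, with $w'\in C^{l-1,\alpha}$. Thus the right hand side lies in $C^{l-2,\alpha}$. It follows that $F\mapsto\dot v$ is a bounded operator from $\mathcal X$ to $C^{l,\alpha}$ which depends smoothly on $u$.

On $\Gamma_u$ we have $\nabla v=(\partial_nv)N$, and so $\partial_nN\cdot\nabla v=\frac12\partial_nM\,\partial_nv$. Differentiating the definition of $\dot v$ gives

$$\partial_nv'+F\partial_{nn}v=\partial_n\dot v-\big(\partial_n\bar F+\tfrac12F\,\partial_nM\big)\partial_nv .$$

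Every term on the right belongs to $C^{l-1,\alpha}$ and depends smoothly on $u$. This proves the smoothness of $L(u)$.

By the definition of $j'$ and since $j(0)=0$, we have $Dj(0)=L(0)$. In case (A), $L(0)$ is a compact perturbation of the isomorphism $F\mapsto F-\operatorname{div}_{\Gamma_*}(g\nabla_{\Gamma_*} F)$.

In case (B), let $\Lambda$ be the Dirichlet-to-Neumann map of $\Omega_*$. Up to an operator that is bounded on $\mathcal X$, $L(0)F$ equals

$$-\partial_np\,\Lambda(F\partial_nw)-\partial_nw\,\Lambda(F\partial_np).$$

Commutators of $\Lambda$ with smooth functions are bounded on $\mathcal X$, and $\partial_nw\,\partial_np=-\Psi(\cdot,0)$ on $\Gamma_*$. So $L(0)$ is a compact perturbation of the isomorphism $2\Psi(\cdot,0)(\Lambda+1):\mathcal X\to\mathcal Y$.

In both cases $L(0)$ is an injective Fredholm operator of index zero. ■

**Theorem 4.1** *Let Assumption 2.1 hold, and let $l\ge2$, $0<\alpha<1$. There are $\delta$ and $C$ such that, for $\Omega_0=\Omega_{u_0}$ with $\|u_0\|_{l,\alpha}\le\delta$, Algorithm 4.1 is well defined, $\Omega_k=\Omega_{u_k}$, and*

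$$\|u_{k+1}\|_{l,\alpha}\le C\|u_k\|_{l,\alpha}^2\le\tfrac12\|u_k\|_{l,\alpha}\qquad\text{for all }k\ge0 .$$

*Proof.* By Lemma 4.1, $L(u)$ is uniformly invertible for small $u$. The deviation of the Newton velocity $F=-L(u)^{-1}j(u)$ from the ideal one is

$$e=F+u=L(u)^{-1}\Big[\big(L(u)-L(0)\big)u-\big(j(u)-Dj(0)u\big)\Big].$$

Hence $\|e\|_{l,\alpha}\le C\|u\|^2_{l,\alpha}$. Apply Theorem 3.1(c) and use induction. ■

**Remark 4.1** *The same proof covers inexact steps. A small error of size $\eta_k$ in $F_k$, measured in $C^{l,\alpha}$, leads to $\|u_{k+1}\|_{l,\alpha}\le C(\|u_k\|_{l,\alpha}^2+\eta_k)$.*

## 5. Active contours with corners

Contours extracted from a grid are polygons. For the planar segmentation problem we therefore remove every condition on the curvature of the iterates.

For a smooth curve, the gradient and the Hessian of (2) are given by

$$j_\Gamma(G)=\int_\Gamma(\partial_ng+\nu g)\,G\,ds+\langle\kappa,gG\rangle,$$

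$$a_\Gamma(F,G)=\int_\Gamma\big[gF_sG_s+(\partial_{nn}g+\nu\partial_ng)FG\big]ds+\nu\langle\kappa,gFG\rangle+2\langle\kappa n,FG\,\nabla g\rangle . \tag{16}$$

Formula (16) is equation (11) of Hintermüller (2005).

Both forms remain meaningful on $H^1(\Gamma)$ when $\Gamma=\Gamma_u$ and $\|u\|_{1,\infty}$ is small. Write locally $\tau=(\cos\theta,\sin\theta)$, where $\theta$ has oscillation less than $\pi$. This determines $\theta$ up to a constant. We define the distributions

$$\kappa:=\theta_s,\qquad \kappa n:=-\tau_s .$$

On a polygon both are sums of point masses at the vertices. Step (ii) of Algorithm 4.1 now reads

$$a_{\Gamma_k}(F_k,G)=-j_{\Gamma_k}(G)\quad\text{for all }G\in H^1(\Gamma_k). \tag{17}$$

**Assumption 5.1** *We have $m=2$, and $J$ is given by (2) with $\nu\in\mathbf R$ and $0<g\in C^\infty$. The bounded open set $\Omega_*$ has a $C^\infty$ boundary and is stationary. The form $a_*=a_{\Gamma_*}$ is coercive on $H^1(\Gamma_*)$.*

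This assumption is in force for the rest of the paper. In the next two lemmas $\Gamma=\Gamma_u$, and $\sigma=\|u\|_{1,\infty}$ is small. A prime denotes the derivative with respect to arclength $z$ on $\Gamma_*$.

**Lemma 5.1** *We have $|a_\Gamma(F,G)-a_*(F,G)|\le C\sigma\|F\|_{H^1}\|G\|_{H^1}$. The residual $r(G)=j_\Gamma(G)-a_\Gamma(u,G)$ satisfies*

$$|r(G)|\le C\int_{\Gamma_*}(u^2+u'^2)\,(|G|+|G'|)\,dz. \tag{18}$$

*Proof.* We have $y'=(1+\kappa_*u)\tau_*+u'n_*$. Let $\beta=\arctan\big(u'/(1+\kappa_*u)\big)$. Then $\theta=\theta_*-\beta$ and $n=\cos\beta\,n_*-\sin\beta\,\tau_*$. For scalar and vector valued test functions, respectively,

$$\langle\kappa,W\rangle=\int_{\Gamma_*}(\kappa_*W+\beta W')\,dz,\qquad \langle\kappa n,\mathbf W\rangle=\int_{\Gamma_*}\tau\cdot\mathbf W'\,dz. \tag{19}$$

Hence $a_\Gamma(F,G)$ is the integral of a bilinear form in $(F,F')$ and $(G,G')$ whose coefficients are smooth in $(z,u,u')$. This gives the first claim. It also shows that $a_\Gamma(u,G)-a_*(u,G)$ obeys the bound in (18).

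By (19), $j_\Gamma(G)=\int_{\Gamma_*}(A_0G+A_1G')\,dz$, where

$$A_0=(\partial_ng+\nu g)|y'|+\kappa_*g+\beta\,\nabla g\cdot y',\qquad A_1=\beta g,$$

and $g$ is evaluated at $y(z)$. We expand in $(u,u')$. The constant term of $A_0$ vanishes by stationarity. The term $-u'\,\nabla g\cdot\tau_*$ coming from $\partial_ng$ cancels the term $u'\,\nabla g\cdot\tau_*$ coming from $\beta\,\nabla g\cdot y'$. With all coefficients now evaluated on $\Gamma_*$, we are left with

$$A_0=\big(\partial_{nn}g+(2\kappa_*+\nu)\partial_ng+\nu\kappa_*g\big)u+O(u^2+u'^2),\qquad A_1=gu'+O(u^2+u'^2).$$

The linear terms give exactly $a_*(u,G)$. ■

**Lemma 5.2** *Let $V=H^1(\Gamma)$, or let $\Gamma$ be a polygon and $V$ the space of continuous functions that are affine on each edge. Then $a_\Gamma$ is uniformly coercive on $V$. If $F\in V$ satisfies*

$$|a_\Gamma(F,G)|\le R\,\|G\|_{W^{1,1}}\quad\text{for all }G\in V,$$

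*then $\|F\|_{1,\infty}\le CR$. The constant does not depend on the lengths of the edges.*

*Proof.* Coercivity follows from Lemma 5.1. Taking $G=F$ gives $\|F\|_{H^1}\le CR$.

By (19), all terms of $a_\Gamma$ other than $\int gF_sG_s$ are integrals of $FG$, $F'G$ or $FG'$ with bounded coefficients. Since $W^{1,1}\subset L^\infty$, we obtain

$$\Big|\int_\Gamma gF_sG_s\,ds\Big|\le CR\,\|G\|_{W^{1,1}}\quad\text{for all }G\in V .$$

Let $I$ be an arc of a component $\Gamma'$ of $\Gamma$, or an edge in the polygonal case. Choose $G\in V$ that vanishes off $\Gamma'$ and at one point of $\Gamma'$, with $G_s=\chi_I/|I|-1/|\Gamma'|$ on $\Gamma'$. Then $\|G\|_{W^{1,1}}\le C$. So the mean of $gF_s$ over $I$ is bounded by $CR+C\|F\|_{H^1}\le CR$.

In the first case we shrink $I$ to a Lebesgue point. In the second, $F_s$ is constant on $I$. As $g\ge c$ on $\Gamma$, the claim follows. ■

**Theorem 5.1** *Let Assumption 5.1 hold and let $0<\gamma<1/2$. There are $\delta=\delta(\gamma)$ and $C$ such that, for $\Omega_0=\Omega_{u_0}$ with $\|u_0\|_{1,\infty}\le\delta$, Algorithm 4.1 with (17) is well defined, $\Omega_k=\Omega_{u_k}$, and the following holds.*

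*(a) We have $\|u_{k+1}\|_{1,\infty}\le C\|u_k\|_{1,\infty}^2\le\frac12\|u_k\|_{1,\infty}$. The signed distance functions $b_k$ of $\Omega_k$ satisfy*

$$\|b_{k+1}-b\|_{W^{1,\infty}(U_\rho)}\le C\,\|b_k-b\|^2_{W^{1,\infty}(U_\rho)} .$$

*(b) The full step passes the Armijo test: $J(\Omega_{k+1})-J(\Omega_k)\le-\gamma\,a_{\Gamma_k}(F_k,F_k)$.*

*(c) If $u_0$ is also sufficiently small in $C^{2,\alpha}$, then $|\Omega_{k+1}\triangle\Omega_*|\le C\|u_k\|_{2,\alpha}\,|\Omega_k\triangle\Omega_*|$, and $\|u_k\|_{2,\alpha}\to0$.*

*Proof.* Consider one step from $u$ to $v$, and let $\sigma=\|u\|_{1,\infty}$. By coercivity, (17) has a unique solution $F$. The deviation $e=F+u$ satisfies $a_\Gamma(e,G)=-r(G)$. From (18) and Lemma 5.2 we get

$$\|e\|_{1,\infty}\le C\sigma^2,\qquad \|e\|_{H^1}\le C\sigma\|u\|_{H^1}. \tag{20}$$

Theorem 3.1(b), induction and (14) prove (a).

For (b), note that $J(\Omega_u)-J(\Omega_*)$ is the integral over $\Gamma_*$ of a smooth function of $(z,u,u')$. Its first variation at $u=0$ vanishes, and its second variation is $a_*$. Hence

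$$J(\Omega_u)-J(\Omega_*)=\tfrac12a_*(u,u)+O(\sigma\|u\|_{H^1}^2).$$

By Theorem 3.1(b) and (20), $\|v\|_{H^1}\le C\sigma\|u\|_{H^1}$. The same expansion for $v$ therefore gives $J(\Omega_v)-J(\Omega_*)=O(\sigma^2\|u\|^2_{H^1})$. By Lemma 5.1 and (20), $a_\Gamma(F,F)=a_*(u,u)+O(\sigma\|u\|_{H^1}^2)$. Using the coercivity of $a_*$ we conclude that

$$J(\Omega_v)-J(\Omega_u)=-\big(\tfrac12+O(\sigma)\big)\,a_\Gamma(F,F).$$

For (c), fix $z_0\in\Gamma_*$ and let $G$ solve $a_\Gamma(G,W)=W(z_0)$ for all $W\in H^1$. Lemma 5.2 gives $\|G\|_{1,\infty}\le C$. By (18) and an integration by parts,

$$|e(z_0)|=|r(G)|\le C\int_{\Gamma_*}(u^2+u'^2)\,dz\le C\|u\|_{2,\alpha}\|u\|_{L^1}.$$

Now $\|v\|_\infty\le\|e\|_\infty$, and $|\Omega_u\triangle\Omega_*|$ is comparable to $\|u\|_{L^1}$. The convergence in $C^{2,\alpha}$ is given by Theorem 4.1. ■

Parts (a) and (c) establish, for Algorithm 4.1, superlinear convergence in the two error measures monitored in Hintermüller (2005). The first of them is taken on a neighborhood of $\Gamma_*$, and it has to be. For two discs with different centers, however close, the gradients of the signed distance functions differ by $2$ in $L^\infty(\mathbf R^2)$.

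In the serial method of that paper, a topological phase supplies the initial contour. The next result shows that such a phase only has to approximate $\Omega_*$ in measure. Its output may have any topology.

Let $\eta$ be a smooth radial function with integral one, positive in the open unit disc and zero outside. Put $\eta_r(x)=r^{-2}\eta(x/r)$.

**Corollary 5.1** *Under Assumption 5.1 there is $\delta'>0$, depending also on $\eta$ and $\gamma$, with the following property. Let $S$ be measurable, $0<r\le\delta'$ and $|S\triangle\Omega_*|\le\delta'r^2$. Then Theorem 5.1(a),(b) applies to $\Omega_0=\{\eta_r*\chi_S>1/2\}$.*

*Proof.* Let $\Theta(t)=\int_{\{x_2>t\}}\eta\,dx$. This function is nonincreasing, with $\Theta(0)=1/2$ and $\Theta'(0)<0$.

If $|b(x)|<r$, then within the disc $B_r(x)$ the set $\Omega_*$ differs from its tangent half plane at $Px$ by a set of area $O(r^3)$. Hence $\zeta=\eta_r*\chi_S$ satisfies

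$$|\zeta-\Theta(b/r)|+|r\nabla\zeta-\Theta'(b/r)\nabla b|\le C\delta'\quad\text{in }U_r .$$

The bound on the first term also holds outside $U_r$, where $B_r(x)$ does not meet $\Gamma_*$. So $\zeta-1/2$ has the sign of $-b$ outside a strip $|b|\le C\delta'r$. In the strip, the direction of $\nabla\zeta$ differs from $-\nabla b$ by $O(\delta')$. The implicit function theorem gives $\Omega_0=\Omega_{u_0}$ with $\|u_0\|_{1,\infty}\le C\delta'$. ■

## 6. Discretization

Let $\mathcal T_h$ be a shape regular triangulation of the plane by triangles of diameter at most $h$, for instance a Cartesian grid with diagonals. Let $I_h$ denote piecewise affine nodal interpolation. Constants may now also depend on the shape regularity.

**Algorithm 6.1**

*(i) Choose $\Omega_0$ with polygonal boundary $\Gamma_0$, subdivided into edges of length at most $h$. Set $k:=0$.*

*(ii) Let $V_k$ be the space of continuous functions on $\Gamma_k$ that are affine on each edge. Find $F_k\in V_k$ with $a_{\Gamma_k}(F_k,G)=-j_{\Gamma_k}(G)$ for all $G\in V_k$.*

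*(iii) Set $\phi_{k+1}=I_h\Phi[\Gamma_k,F_k]$, $\Omega_{k+1}=\{\phi_{k+1}<0\}$ and $\Gamma_{k+1}=\{\phi_{k+1}=0\}$. The edges of $\Gamma_{k+1}$ are its intersections of positive length with the triangles. Set $k:=k+1$ and return to (ii).*

Step (ii) is one cyclic tridiagonal system for each component of $\Gamma_k$. We assume that its integrals are evaluated exactly. In step (iii), the minimum in (8) over a single edge is an elementary convex problem in one variable. No time stepping is involved, and hence no CFL condition.

**Theorem 6.1** *Let Assumption 5.1 hold. There are $\delta$, $h_0$ and $C$, independent of $h$, with the following property. If $h\le h_0$ and $\Omega_0=\Omega_{u_0}$ with $\|u_0\|_{1,\infty}\le\delta$, then Algorithm 6.1 is well defined, $\Omega_k=\Omega_{u_k}$, and*

$$\|u_{k+1}\|_{1,\infty}\le C\big(\|u_k\|_{1,\infty}^2+h\big),\qquad \|u_{k+1}\|_\infty\le C\big(\|u_k\|_{1,\infty}^2+h^2\big). \tag{21}$$

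*For all $k\ge1+\log_2\log_2(1/h)$, the Hausdorff distance between $\Gamma_k$ and $\Gamma_*$ is at most $Ch^2$.*

*Proof.* Consider one step from a polygon $\Gamma=\Gamma_u$ with small $\sigma=\|u\|_{1,\infty}$. By Lemma 5.2, step (ii) has a unique solution $F\in V$. Let $F_I\in V$ interpolate the ideal velocity $F_*=-b|_\Gamma$ at the vertices. The edges are straight and $b$ is smooth, so

$$|F_*-F_I|\le Ch^2,\qquad |(F_*-F_I)_s|\le Ch .$$

We estimate $a_\Gamma(F_*-F_I,G)$ for $G\in V$. The curvature terms in (16) vanish, because they are concentrated at the vertices. On each edge $G_s$ is constant and $(F_*-F_I)_s$ has mean zero. In the principal term we may therefore subtract from $g$ its value at the midpoint of the edge, which gains a factor $h$. Thus

$$|a_\Gamma(F_*-F_I,G)|\le Ch^2\|G\|_{W^{1,1}} .$$

We have $a_\Gamma(F-F_I,G)=-r(G)+a_\Gamma(F_*-F_I,G)$. So (18) and Lemma 5.2 give $\|F-F_I\|_{1,\infty}\le C(\sigma^2+h^2)$. For $e=F-F_*$ it follows that

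$$\|e\|_\infty\le C(\sigma^2+h^2),\qquad \|e\|_{1,\infty}\le C(\sigma^2+h).$$

Now let $\psi=I_h\Phi-b=I_h(\Phi-b)+(I_hb-b)$. For $h<\rho$, every triangle meeting $U_\rho$ lies in $U_{2\rho}$. Interpolation is stable in $L^\infty$ and in $W^{1,\infty}$. Theorem 3.1(a) therefore yields

$$\|\psi\|_{L^\infty(U_\rho)}\le C(\sigma^2+h^2),\qquad \|\nabla\psi\|_{L^\infty(U_\rho)}\le C(\sigma^2+h),$$

and $|\psi|\le\|e\|_\infty+h<\rho$ everywhere. By Lemma 2.1, $\Gamma_{k+1}$ is a graph over $\Gamma_*$, hence a polygon, and (21) holds. This is valid as long as $\sigma$ and $h$ stay below some threshold $\delta_1$.

Enlarge $C$ in (21) so that $C\ge1$ and $\delta:=1/(4C)\le\delta_1$. Choose $h_0$ with $4C^2h_0\le1$ and $2Ch_0\le\delta_1$. Induction then gives

$$\|u_k\|_{1,\infty}\le\max\big\{(2C)^{-1}2^{-2^k},\,2Ch\big\}\le\delta_1\qquad\text{for all }k .$$

For $k\ge\log_2\log_2(1/h)$ the maximum equals $2Ch$. The second inequality in (21) then gives $\|u_{k+1}\|_\infty=O(h^2)$, and this norm bounds the Hausdorff distance. ■
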